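# Sharp limits of principal component thresholding in factor-based mean–variance optimization

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62H12, 62H25

**Keywords:** Factor model; Adaptive thresholding; Worst-case rate; Mean–variance optimization

## Abstract

Chen, Huang and Pan (2015) estimate the covariance matrix of $p$ returns from $n$ observations by removing principal components and thresholding the remainder. Their guarantees contain a term $p^{-1/2}$, require $n/p^2\to0$ and need many moments. We determine how far each restriction can be relaxed, for i.i.d. data with a fixed number of strong factors and $\log p\asymp\log n$. Let $s$ be the row sparsity of the error covariance matrix. For Gaussian data with $n\gg p^{4/3}\log p$, some threshold estimates this matrix consistently over the whole class if and only if $s=o(p^{2/3})$. Now take the original threshold with a large constant, $q>4$ error moments and $r\in[2,4]$ factor moments. The published rate, when it tends to zero, holds over the whole class if and only if $sn^{2/r-1/2}=O(p^2)$ and $p=O(sn^{q/4-1})$. With four factor moments and a nondegenerate frontier, the plug-in optimal return keeps this rate up to a second explicit boundary, beyond which it can be infinite with probability tending to one. All lower bounds come from one-factor examples.

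## 1. Introduction

The mean–variance (MV) procedure of Markowitz [13] requires the inverse of a large covariance matrix. A standard estimator keeps the leading principal components of the sample covariance matrix and applies the adaptive thresholds of Cai and Liu [3] to the residual covariances. It was analysed by Fan, Liao and Mincheva [8] under exponential tails. Chen, Huang and Pan [5] treated finite moments and applied it to the MV problem. With $s$ non-negligible error covariances per row, both papers obtain the rate $s(p^{-1/2}+\sqrt{\log p/n})$.

The theory in [5] has three restrictions. The term $p^{-1/2}$ confines it to $s=o(\sqrt p)$. The condition $n/p^2\to0$ excludes long samples. Finally, for $p\sim n^\alpha$ the errors must have more than $16\alpha+8$ moments, although only two are required of the factors.

Related work gives sufficient conditions. Without factors, thresholding under polynomial tails is studied in [2,6,7], and [3] shows that $4\alpha+4+\epsilon$ moments suffice for adaptive thresholds. Fan, Wang and Zhong [9] need only four moments for a robust version of the factor estimator, whose rate still contains $p^{-1/2}$. The effect of estimating the factors on sample moments is known to be smaller than $p^{-1/2}$ under weak cross-sectional dependence; see Bai [1] and Krampe and Margaritella [12]. Other estimators of the MV functionals are given in [10,11]. We know of no matching lower bounds for the estimator of [5].

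This paper finds the worst-case order of the error of that estimator. It has three consequences.

1. For sparse errors, $p^{-1/2}$ in the threshold can be replaced by $\sqrt s/p$. For Gaussian data, when this term dominates the sampling error, the resulting rate $s^{3/2}/p$ cannot be improved even by an oracle choice of threshold.
2. The condition $n/p^2\to0$ is unnecessary with four factor moments, but cannot simply be deleted with fewer. With two factor moments, bounded $s$ and the original threshold, its exact replacement is $n=O(p^4)$.
3. For $p=n^\alpha$ with $\alpha>1$, bounded $s$ and four factor moments, the matrix estimators need exactly $4\alpha+4$ error moments to keep their rate. For the optimal return on a nondegenerate frontier, the critical number is $2\alpha+2$.

The failures behind the last two points have a common cause. One large residual inflates the adaptive thresholds, which then erase true covariances. In long samples such a residual occurs even with Gaussian errors, because a large factor value multiplies the bias of the estimated loadings.

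Section 2 gives the model, the estimator and the results. Section 3 constructs the examples. All theorems and lemmas are proved in the Appendix.

## 2. Models and estimation method

Let the returns have mean $\boldsymbol\mu$ and covariance matrix $\Sigma_y$. For a risk level $\sigma_0>0$, the optimal return is
$$R=\sup\{\mathbf w^\top\boldsymbol\mu:\ \mathbf w^\top\mathbf 1_p\le1,\ \mathbf w^\top\Sigma_y\mathbf w\le\sigma_0^2\}.\tag{2.1}$$
Put $\mathcal A=\boldsymbol\mu^\top\Sigma_y^{-1}\boldsymbol\mu$, $\mathcal B=\mathbf 1_p^\top\Sigma_y^{-1}\boldsymbol\mu$ and $\mathcal C=\mathbf 1_p^\top\Sigma_y^{-1}\mathbf 1_p$. Lagrange duality gives
$$R=\min_{x\ge0}\{x+\sigma_0(\mathcal A-2x\mathcal B+x^2\mathcal C)^{1/2}\}.\tag{2.2}$$
We call the frontier *nondegenerate* if $\liminf(\mathcal{AC}-\mathcal B^2)/p^2>0$.

### 2.1. The factor model

The observations are
$$\mathbf y_t=\boldsymbol\mu+B^\top\mathbf f_t+\mathbf u_t,\qquad t=1,\dots,n,$$
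where $B=(\mathbf b_1,\dots,\mathbf b_p)$ is $K\times p$ and the factors $\mathbf f_t$ are unobserved. The model may change with $n$. Given a level $\tau>0$ and $1\le s\le p$, the error covariance matrix $\Sigma_u=(\sigma_{ij})$ is required to satisfy
$$\max_i\sum_j\min(|\sigma_{ij}|,\tau)\le c_1\kappa,\qquad \kappa=s\tau.\tag{2.3}$$
The level used in [5] is
$$\tau=\varpi\big(p^{-1/2}+\sqrt{\log p/n}\big),\tag{2.4}$$
with $\varpi$ constant. For this level, (2.3) describes their class $\mathbb U_p(M,\kappa)$ up to constants.

**Example 1.** A matrix with at most $c_1s$ nonzero entries per row satisfies (2.3) for every $\tau$. We call it *$s$-sparse*.

**Example 2.** For fixed $0<\psi<1$ and $\tau\le1/2$, the matrix $(\psi^{|i-j|})$ satisfies (2.3) with $s=O(\log(1/\tau))$.

### 2.2. The factor analysis-based estimator

Let $Y,F,U$ have columns $\mathbf y_t,\mathbf f_t,\mathbf u_t$. A subscript $*$ means that time averages have been subtracted. Let $\widehat P$ be the projection in $\mathbb R^n$ onto the $K$ leading right singular vectors of $Y_*$, and put $\widehat U=(\widehat u_{it})=Y_*(I-\widehat P)$. Define
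$$\widehat\sigma_{ij}=\frac1n\sum_t\widehat u_{it}\widehat u_{jt},\qquad \widehat\theta_{ij}=\frac1n\sum_t(\widehat u_{it}\widehat u_{jt}-\widehat\sigma_{ij})^2,$$
$$\widehat\Sigma_u^\tau=(\widehat\sigma^\tau_{ij})=\big(\widehat\sigma_{ij}I(|\widehat\sigma_{ij}|\ge\tau\widehat\theta_{ij}^{1/2})\big),\qquad \widehat\Sigma_y=\frac1nY_*\widehat PY_*^\top+\widehat\Sigma_u^\tau .$$
With (2.4) this is the estimator of [5].

Substituting $(\bar{\mathbf y},\widehat\Sigma_y)$ for $(\boldsymbol\mu,\Sigma_y)$ defines $\widehat{\mathcal A},\widehat{\mathcal B},\widehat{\mathcal C}$ and, through (2.1), $\widehat R$. The spectral norm is denoted by $\|\cdot\|$. The error of $\widehat\Sigma_y^{-1}$ is counted as infinite when $\widehat\Sigma_y$ is singular.

### 2.3. Asymptotic theory

Fix $q>4$, $r\in[2,4]$ and $0<c_0\le1\le c_1$.

**Assumption A.** $K$ is fixed and known, and $\log p/\log n$ stays between two positive constants.

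**Assumption B.** The $\mathbf u_t$ are i.i.d. and centred, with $E|u_{it}|^q\le c_1$ and $\operatorname{var}(u_{it}u_{jt})\ge c_0$. The eigenvalues of $\Sigma_u$ lie in $[c_0,c_1]$, and (2.3) holds.

**Assumption C.** $B$ and $\boldsymbol\mu$ are deterministic, with $\max|b_{ki}|\le c_1$, $\lambda_{\min}(BB^\top/p)\ge c_0$ and $\|\boldsymbol\mu\|^2\le c_1p$.

**Assumption D.** The $\mathbf f_t$ are i.i.d., centred and independent of the errors, with $\lambda_{\min}(\Sigma_f)\ge c_0$ and $E\|\mathbf f_t\|^r\le c_1$. If $r=2$, then $\|\mathbf f_1\|^2$ is uniformly integrable in $n$, as it is for any fixed law.

Below, $c$ and $C$ are positive constants depending only on the constants in these assumptions. If $\kappa\le1$, or if $\Sigma_u$ is $s$-sparse, the Cauchy–Schwarz inequality applied to the large entries of a row gives
$$\max_i\sum_j|\sigma_{ij}|\le2c_1^2\sqrt s.\tag{2.5}$$
Set
$$\delta=\sqrt{\frac{\log p}n},\qquad \tau_0=\delta+\frac{\sqrt s}p,\qquad \Lambda_f=\frac{\min(s,p/s)}{p^2}\,n^{2/r-1/2},\qquad \Lambda_u=\frac{(np/s)^{2/q}}{\sqrt n},$$
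and
$$\rho=\kappa\,(1+\Lambda_f+\Lambda_u).$$

The first result is a self-normalized bound. It does not need the $\widehat\theta_{ij}$ to be bounded above.

**Lemma 2.1.** *Let Assumptions A–D hold with (2.5) in place of (2.3). Suppose that either (a) $r=4$ and $\max_{i,t}|u_{it}|=o_p(\sqrt n)$, or (b) $p=o(n^{q/4-1/2})$. Then there is a constant $C_0\ge1$ such that, with probability tending to one,*
$$\widehat\theta_{ij}\ge c\quad\text{and}\quad|\widehat\sigma_{ij}-\sigma_{ij}|\le\tfrac12C_0\tau_0\widehat\theta_{ij}^{1/2}\qquad\text{for all }i,j.$$

**Theorem 2.1.** *Let Assumptions A–D hold, with $\tau\ge C_0\tau_0$ and $\rho\to0$. If $r<4$, assume also that $p=o(n^{q/4-1/2})$.*

(i) $\|\widehat\Sigma_u^\tau-\Sigma_u\|+\|\widehat\Sigma_y^{-1}-\Sigma_y^{-1}\|=O_p(\rho)$.

(ii) *If $sn^{2/r-1/2}=O(p^2)$, which is automatic for $r=4$, then*
$$|\widehat{\mathcal A}-\mathcal A|+|\widehat{\mathcal B}-\mathcal B|+|\widehat{\mathcal C}-\mathcal C|=O_p(p\kappa).$$
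*If in addition the frontier is nondegenerate, then $\widehat R/R-1=O_p(\kappa)$.*

The next theorem shows that $\rho$ is the right order. In all lower bounds, $c_0$ is sufficiently small and $c_1$ sufficiently large, depending only on $q$. An *example* means a sequence of models with $K=1$ and $s$-sparse $\Sigma_u$ that satisfies Assumptions A–D.

**Theorem 2.2.** *Let Assumption A hold, with $\tau\ge C_0\tau_0$ and $\kappa\to0$.*

(i) *For every positive $\epsilon_n=o(\min(1,\rho))$ there is an example in which*
$$P\big(\|\widehat\Sigma_u^\tau-\Sigma_u\|>\epsilon_n,\ \|\widehat\Sigma_y^{-1}-\Sigma_y^{-1}\|>\epsilon_n\big)\to1 .$$

(ii) *If $\rho\to\infty$, there is an example with a nondegenerate frontier in which $P(\widehat R=\infty)\to1$.*

**Corollary 2.1.** *Use the threshold (2.4) with $\varpi\ge C_0$, and let $\kappa\to0$. If*
$$s\,n^{2/r-1/2}=O(p^2)\qquad\text{and}\qquad p=O(s\,n^{q/4-1}),$$
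*then both matrix errors are $O_p(\kappa)$ under Assumptions A–D. If either condition fails, there is an example in which neither error is $O_p(\kappa)$.*

A smaller threshold, or one chosen by cross-validation, might be hoped to do better. The next theorem excludes this when $\sqrt s/p$ dominates $\tau_0$.

**Theorem 2.3.** *Let Assumption A hold, with $s=o(p)$ and $\delta=o(\sqrt s/p)$. Put $\kappa_*=s^{3/2}/p$.*

(i) *There is an example with Gaussian factors and errors in which*
$$P\Big(\inf_{\tau\ge0}\|\widehat\Sigma_u^\tau-\Sigma_u\|\ge c\min(1,\kappa_*)\Big)\to1 .$$

(ii) *For every positive $\epsilon_n=o(\min\{1,\kappa_*(1+\Lambda_f)\})$ there is an example with Gaussian errors in which $P(\inf_{\tau\ge0}\|\widehat\Sigma_u^\tau-\Sigma_u\|>\epsilon_n)\to1$.*

For Gaussian errors $q$ may be taken arbitrarily large. Theorem 2.1 with $\tau=C_0\tau_0$ therefore attains these rates whenever they tend to zero. In particular, for Gaussian data with $n\gg p^{4/3}\log p$, some threshold is consistent over all $s$-sparse models if and only if $s=o(p^{2/3})$.

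Theorem 2.3 concerns $\Sigma_u$ only. For $\Sigma_y$, the choice $\tau=0$ returns the sample covariance matrix.

**Remark 2.1.** Let $s$ be bounded.

For long samples, take Gaussian errors and $r=2$. With (2.4), the rate $\kappa$ holds over the class exactly when $n=O(p^4)$. The estimators remain consistent if $n=o(p^5)$, whereas $\widehat R$ can be infinite if $n/p^5\to\infty$. Retuning extends consistency to $n=o(p^6)$. Beyond that, no threshold gives $\widehat\Sigma_u^\tau$ any rate of convergence over the class. These failures require very long samples, so $n/p^2\to0$ is far more restrictive than necessary.

For many assets, take $p=n^\alpha$ with $\alpha>1$, $r=4$ and (2.4). The matrix errors are $O_p(\kappa)$ over the class exactly when $q\ge4\alpha+4$. On a nondegenerate frontier, $\widehat R/R-1=O_p(\kappa)$ if $q>2\alpha+2$, whereas $\widehat R$ can be infinite if $4<q\le2\alpha+2$.

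**Remark 2.2.** The factor $\sqrt s$ in $\tau_0$ enters the proof only through (2.5). If the absolute row sums of $\Sigma_u$ are bounded, Theorem 2.1 holds with $\tau_0=\delta+1/p$. In Example 2, with $\Lambda_f$ and $\Lambda_u$ bounded, this gives the rate $(\delta+p^{-1})\log p$. The rate in Remark 2.1 of [5] is $(\delta+p^{-1/2})\log p$.

**Remark 2.3.** The barrier $p^{2/3}$ is a property of the method. This follows from the rank–sparsity argument of [4]. Let $r=4$ and let $\Sigma_u$ be $s$-sparse with $s=o(p)$. Proposition 3.1 of [9] estimates the covariance matrix of centred data with bounded fourth moments to entrywise accuracy $O_p(\delta)$. Apply it to $(\mathbf y_{2t}-\mathbf y_{2t-1})/\sqrt2$, and fit $B'^\top\Sigma_f'B'+\Sigma_u'$ in the entrywise maximum norm, subject to Assumption C and $s$-sparsity.

Let $\Pi,\Pi'$ be the projections onto the true and fitted loading spaces. Their entries are $O(1/p)$. For $\Psi=\Sigma_u'-\Sigma_u$, the matrix $(I-\Pi)\Psi(I-\Pi')$ has entries $O_p(\delta)$. Hence $\|\Psi\|_{\max}\le O_p(\delta)+C(s/p)\|\Psi\|_{\max}$, and so $\|\Psi\|=O_p(s\delta)$.

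**Remark 2.4.** If $r<4$ and $p$ is not $o(n^{q/4-1/2})$, we prove the lower bound $\rho$ but no matching upper bound. Corollary 2.1 is unaffected, because its second condition fails in that range.

## 3. Least favourable designs

Take $K=1$, $B=\mathbf 1_p^\top$, $s=o(p)$, $m=2\lceil s\rceil$ and $0<\gamma\le10$. Let $z_{it},\xi_{gt},\zeta_t$ be independent $N(0,1)$ variables.

To *attach $k$ leaves* to asset $i$, choose $k$ unused assets $j$, set $u_{jt}=z_{jt}$ for them, and add $k^{-1/2}\sum_jz_{jt}$ to $u_{it}$. This raises the row sum $\nu_i=\sum_j\sigma_{ij}$ by $1+\sqrt k$ while keeping the spectrum bounded.

Divide the assets into four groups, each of size $p/4+O(1)$.

1. $Q_1$ contains disjoint blocks $I_g,J_g$ of size $m$, for $g\le N$. On $I_g$, $u_{it}=z_{it}+\sqrt{\gamma/m}\,\xi_{gt}$. On $J_g$, $u_{it}=\sqrt2z_{it}-\sqrt{\gamma/m}\,\xi_{gt}$.
2. $Q_2$ is filled with as many stars as fit. A star consists of a *hub*, with error $z_{it}$, to which $m$ leaves are attached.
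3. On $Q_3$, $u_{it}=\sqrt2z_{it}$.
4. On $Q_4$, $u_{it}=\sqrt v\,z_{it}$, where $v$ is chosen to make the average row sum $\bar\nu$ equal to 2.

Unused assets in $Q_1$ and $Q_2$ have $u_{it}=z_{it}$. There are three versions of the design. The last two involve sequences $\Theta\ge\lambda\to\infty$ and independent symmetric jumps.

**Design G.** $N=5$ and $f_t=\zeta_t$.

**Design U.** This is used when $\lambda^6\Theta\le\Lambda_u$ and $s+\Theta=o(\sqrt n)$. Take $N=\lfloor|Q_1|/(2m)\rfloor$ and $f_t=\zeta_t$. For each $(g,t)$, with probability $L_0^{-q}$, add a common jump $\pm L_0$ to the errors in $I_g$, where $L_0=n^{1/4}\Theta^{1/2}$.

**Design F.** This is used when $\lambda^6\Theta\le\Lambda_f$. Take $N=5$, and attach $k=\lceil\min(s,p/s)/100\rceil$ leaves from $Q_1$ to every asset of every $I_g$. The factor is $\zeta_t$ plus, with probability $\lambda/n$, a jump $\pm\phi_0$, where $\phi_0=n^{1/4}\Theta^{1/2}p/\sqrt k$.

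Design F fits into $Q_1$ because $10m+5mk\le p/5+o(p)$. Up to $o(1)$, the average row sum lies in $[1,1.5]$ on $Q_1$ and in $[1,2.3]$ on $Q_2$. Hence $2\le v\le5$ for large $n$.

**Lemma 3.1.** *Each design is an example, satisfies the hypotheses of Lemma 2.1 and has $\|(|\sigma_{ij}|)\|\le C$. In Designs U and F, with probability tending to one, there are five indices $g$ such that $\widehat\theta_{ij}^{1/2}\ge c\Theta$ for all $i,j\in I_g$.*

**Remark 3.1.** The factor law in Design F depends on $n$. For Theorem 2.2(i), however, we use only Assumption D and $P(\max_t|f_t|\ge\phi_0/2)\to1$. A fixed standardized Student law with $r'\in(2,4)$ degrees of freedom therefore gives the same conclusion, with $r'$ in place of $r$ in $\Lambda_f$.

## Appendix

We write "w.h.p." for "with probability tending to one". All bounds are uniform in $i,j,t$.

For $x,y\in\mathbb R^n$, let $\langle x,y\rangle=n^{-1}\sum_tx_ty_t$ and $|x|_a=(n^{-1}\sum_t|x_t|^a)^{1/a}$, and let $xy$ be the entrywise product. The same notation is used for $K\times n$ matrices, in which case $\langle\cdot,\cdot\rangle$ is a vector or a matrix. Row $i$ of $U$ is $U_i$.

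Put $T=(n/\log p)^{1/4}$, so that $\delta=T^{-2}\ge T^2/n$. Let $u'_{it}=u_{it}I(|u_{it}|\le T)$ and $u''_{it}=u_{it}-u'_{it}$, and define
$$\mathcal T_i=\{t:|u_{it}|>T\},\qquad L_i=\max_t|u_{it}|,\qquad L=\max_iL_i .$$
Note that $EL_i^q\le c_1n$, so that $L=O_p((np)^{1/q})$.

**Lemma A.1.** *Under Assumption A and the moment conditions of Assumption B, w.h.p.:*

(i) $|\mathcal T_i|\le C$;

(ii) $|\langle U_i',U_j'\rangle-\sigma_{ij}|+|\langle U_i',\mathbf 1_n\rangle|\le C\delta$ *and* $|U_i'|_4\le C$;

(iii) $p^{-1}\sum_j|U_j''|_1\le\delta/T$ *and* $p^{-1}\sum_jL_j^q\le T^q$;

(iv) $\inf_{a\in\mathbb R}|U_iU_j-a\mathbf 1_n|_1\ge c$.

**Proof of Lemma A.1.** We have $P(|\mathcal T_i|\ge k)\le(c_1nT^{-q})^k$, and $nT^{-q}$ decays polynomially. A large fixed $k$ gives (i).

For (ii), truncation changes the first two moments by $O(T^{2-q})=o(\delta)$. Apply Bernstein's inequality and a union bound. The products $u'_{it}u'_{jt}$ are bounded by $T^2$ and have bounded variance. The fourth powers are bounded by $T^4$ and have variance $O(T^4)$.

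Part (iii) follows from Markov's inequality, since the two expectations are $O(T^{1-q})$ and $O(n)$.

For (iv), let $X_t=u_{it}u_{jt}$. The difference $X_2-X_1$ has variance at least $2c_0$ and a bounded moment of order $q/2>2$. Hence $P(|X_2-X_1|>c)\ge c$. Now use $\sum_t|X_t-a|\ge\sum_{t\le n/2}|X_{2t}-X_{2t-1}|$ and Hoeffding's inequality for the indicators of these events. □

**Proof of Lemma 2.1.** In both cases $L=o_p(\sqrt n)$. Lemma A.1 then gives $|U_i|_2\le C$ and $|\langle U_i,\mathbf 1_n\rangle|\le C\delta$ w.h.p. Also $\langle F_*,F_*\rangle-\Sigma_f\to0$ in probability.

*Step 1: a representation of the residuals.* We have
$$E\|U^\top U\|_F^2=nE\|\mathbf u_1\|^4+n(n-1)\operatorname{tr}\Sigma_u^2\le C(np^2+n^2p),$$
so $\|U\|=o_p(\sqrt{np})$. Since $Y_*\widehat P$ is a best rank-$K$ approximation of $Y_*$, we also have $\|Y_*\widehat P-B^\top F_*\|\le2\|U\|$. Thus $H=n^{-1}F_*\widehat PY_*^\top$ satisfies
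$$\|H-\langle F_*,F_*\rangle B\|=o_p(\sqrt p).$$
Its $i$th column has norm at most $C|Y_{*i}|_2\le C$. Consequently, w.h.p., $W=(HB^\top)^{-1}H$ exists and satisfies
$$WB^\top=I_K,\qquad\max_{k,i}|W_{ki}|\le C/p .$$

Define
$$Z=WU,\qquad G=WY_*=F_*+Z_*,\qquad V=(v_{it})=U-B^\top Z .$$
Then $|Z|_2=o_p(1)$, so the spectrum of $\langle G,G\rangle$ lies in $[c,C]$ w.h.p. By Lemma A.1(iii), $\max_t|Z_t|\le CT$.

The rows of $W$ span the leading left singular space of $Y_*$, so the rows of $G$ span the range of $\widehat P$. Since $Y_*=B^\top G+V_*$,
$$\widehat U=V_*-D^\top G,\qquad Y_*\widehat P=(B+D)^\top G,\tag{A.1}$$
where $D$ has columns $d_i=\langle G,G\rangle^{-1}\langle G,V_i\rangle$. In particular, $W$ and $B+D$ have the same row space.

*Step 2: the loadings.* Write
$$\langle Z,U_i\rangle=\langle WU',U_i'\rangle+\langle WU'',U_i'\rangle+\langle Z,U_i''\rangle .$$
With $\mathbf e_i$ the $i$th unit vector, Lemma A.1 gives
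$$\langle Z,U_i\rangle=W\Sigma_u\mathbf e_i+\frac1n\sum_{t\in\mathcal T_i}Z_tu_{it}+O(\delta).\tag{A.2}$$
By (2.5) and $\|W\|_F^2\le C/p$, the numbers $\beta_i=|W\Sigma_u\mathbf e_i|+1/p$ satisfy
$$\beta_i\le C\sqrt s/p,\qquad\sum_i\beta_i^2\le C/p.\tag{A.3}$$
Summing (A.2) against the columns of $W$ shows that $\|\langle Z,Z\rangle\|\le C(p^{-1}+\delta)$.

Let $h_i=|\langle F_*,U_i\rangle|$. On the event $|F_*|_2\le C$, the Marcinkiewicz–Zygmund inequality gives $E(h_i^q\mid F)\le Cn^{-q/2}$. Hence $p^{-1}\sum_ih_i^2\le\delta^2$ and $\|\langle F_*,Z\rangle\|\le C\delta$ w.h.p. Expanding $\langle G,V_i\rangle$, we obtain w.h.p.
$$|d_i|\le C(\beta_i+\delta+\eta_i),\qquad p^{-1/2}\|D\|_F\le C(p^{-1}+\delta),\tag{A.4}$$
where $\eta_i=h_i+TL_i/n$.

Let $\eta=\max_i\eta_i$ and $\phi=\max_t|G_t|=O_p(n^{1/r})$. We claim that
$$\eta=o_p(n^{-1/4}),\qquad\eta\,\phi\,(L+T)=o_p(\sqrt n).\tag{A.5}$$

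In case (a), $\langle F_*,U_i'\rangle$ has conditional mean zero given $F$, because $F_*$ is centred. Bernstein's inequality bounds it by $O_p(n^{-1/2}\log p)$. The remaining parts of $\eta_i$ are $O_p(n^{-3/4}L)=o_p(n^{-1/4})$. Both statements in (A.5) follow.

In case (b), $L+T=o_p(n^{1/4+1/(2q)})$, $\eta=O_p(p^{1/q}n^{-1/2})=o_p(n^{-1/4-1/(2q)})$ and $\phi=O_p(\sqrt n)$. This proves (A.5) again.

In particular, $d=\max_i|d_i|$ satisfies $d\le C(\tau_0+\eta)$ and $d^2=o_p(\tau_0)$.

*Step 3: the entries.* By (A.1),
$$\widehat\sigma_{ij}=\langle V_{*i},V_{*j}\rangle-d_i^\top\langle G,G\rangle d_j.\tag{A.6}$$
Let $\mathcal T=\mathcal T_i\cup\mathcal T_j$. By Lemma A.1,
$$\langle U_i,U_j\rangle=\sigma_{ij}+\frac1n\sum_{t\in\mathcal T}u_{it}u_{jt}+O(\delta).$$
Extending the sum in (A.2) from $\mathcal T_i$ to $\mathcal T$ costs $O(T^2/n)$, and $n^{-1}\sum_{t\in\mathcal T}|Z_t|^2$ is of the same order. Therefore
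$$\widehat\sigma_{ij}=\sigma_{ij}+\frac1n\sum_{t\in\mathcal T}v_{it}v_{jt}+O(\tau_0).$$

We have $|v_{it}|\le C(L+T)$ and $|\widehat u_{it}-v_{it}|\le e$, where $e=C\delta+d\phi$. Step 2 gives $e(L+T)+e^2=o_p(n\tau_0)$. We may therefore replace $v_{it}v_{jt}$ by $\widehat u_{it}\widehat u_{jt}$ in the last display. Since $|\widehat\sigma_{ij}|\le C$, the definition of $\widehat\theta_{ij}$ implies
$$|\widehat u_{it}\widehat u_{jt}|\le(n\widehat\theta_{ij})^{1/2}+C.\tag{A.7}$$
As $|\mathcal T|\le C$, it follows that
$$|\widehat\sigma_{ij}-\sigma_{ij}|\le C\tau_0+C(\widehat\theta_{ij}/n)^{1/2}.$$

Finally, $|\widehat U_i-U_i|_2=o_p(1)$ by (A.1). Lemma A.1(iv) then gives $\widehat\theta_{ij}^{1/2}\ge|\widehat U_i\widehat U_j-\widehat\sigma_{ij}\mathbf 1_n|_1\ge c$ w.h.p. The two bounds prove the lemma. □

We record three consequences. First, w.h.p.,
$$\widehat\theta_{ij}^{1/2}\le|\widehat U_i\widehat U_j|_2\le|\widehat U_i|_4|\widehat U_j|_4,\qquad|\widehat U_i|_4\le C(1+n^{-1/4}L_i)+|d_i|\,|G|_4.\tag{A.8}$$
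Indeed, $|U_i|_4\le C(1+n^{-1/4}L_i)$ by Lemma A.1, and averaging over $i$ gives $|Z|_4\le C$.

Second, $\widehat\sigma_{ii}=\sigma_{ii}+o_p(1)$, since $L^2/n=o_p(1)$.

Third, let $\Delta=\widehat\Sigma_u^\tau-\Sigma_u$ and $t_{ij}=\tau\widehat\theta_{ij}^{1/2}$. If $\tau\ge C_0\tau_0$, then $|\widehat\sigma_{ij}-\sigma_{ij}|\le t_{ij}/2$ w.h.p. Considering retained and deleted entries separately, we get
$$|\Delta_{ij}|\le\min(|\sigma_{ij}|,\tfrac32t_{ij}),\qquad\widehat\sigma_{ij}^\tau=0\ \text{ whenever }|\sigma_{ij}|<t_{ij}/2.\tag{A.9}$$

**Proof of Theorem 2.1.** Since $(np)^{2/q}/n\le\kappa\Lambda_u\to0$, Lemma 2.1 applies.

(i) The inequality $\sum_t\|\mathbf f_t\|^4\le(\sum_t\|\mathbf f_t\|^r)^{4/r}$ gives $|G|_4=O_p(n^{1/r-1/4})$. Put
$$\pi_{ij}=\min(|\sigma_{ij}|,\tau),\qquad a_i=1+n^{-1/4}L_i+n^{1/r-1/4}\beta_i .$$
By (A.4), (A.5), (A.8) and (A.9),
$$|\Delta_{ij}|\le O_p(1)\,a_i\pi_{ij}a_j.\tag{A.10}$$
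The symmetric matrix $(a_i\pi_{ij}a_j)$ is similar to $(\pi_{ij}a_j^2)$, so its norm is at most $\max_i\sum_j\pi_{ij}a_j^2$.

Now $\sum_j\pi_{ij}\le c_1\kappa$ and $\pi_{ij}\le\tau$. Hölder's inequality and (A.3) give
$$\sum_j\pi_{ij}L_j^2\le(c_1\kappa)^{1-2/q}\Big(\tau\sum_jL_j^q\Big)^{2/q}=O_p\big(\kappa(np/s)^{2/q}\big),$$
$$\sum_j\pi_{ij}\beta_j^2\le C\min\Big(\frac{\kappa s}{p^2},\frac\tau p\Big)=C\kappa\,\frac{\min(s,p/s)}{p^2}.$$
Hence $\|\Delta\|=O_p(\rho)$, and $\widehat\Sigma_u^\tau$ has spectrum in $[c,C]$ w.h.p.

Let $\widetilde B=B+D$ and $\widetilde\Sigma=\langle G,G\rangle$. By (A.1), $\widehat\Sigma_y=\widetilde B^\top\widetilde\Sigma\widetilde B+\widehat\Sigma_u^\tau$, so
$$\widehat\Sigma_y-\Sigma_y=\Delta+\widetilde B^\top(\widetilde\Sigma-\Sigma_f)B+\widetilde B^\top\widetilde\Sigma D+D^\top\Sigma_fB .$$
The identity
$$\Sigma_y^{-1}B^\top=\Sigma_u^{-1}B^\top(\Sigma_f^{-1}+B\Sigma_u^{-1}B^\top)^{-1}\Sigma_f^{-1}$$
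gives $\|\Sigma_y^{-1}B^\top\|\le Cp^{-1/2}$. In the same way $\|\widehat\Sigma_y^{-1}\widetilde B^\top\|\le Cp^{-1/2}$ w.h.p. Multiply the decomposition by $\widehat\Sigma_y^{-1}$ on the left and $\Sigma_y^{-1}$ on the right. By (A.4),
$$\|\Sigma_y^{-1}-\widehat\Sigma_y^{-1}-\widehat\Sigma_y^{-1}\Delta\Sigma_y^{-1}\|\le C(p^{-1}+p^{-1/2}\|D\|)\le C\tau_0.\tag{A.11}$$
This proves (i).

(ii) The additional condition gives $a_i\le Cx_i$ w.h.p., where $x_i=1+n^{-1/4}L_i$. We have $Ex_i^4\le C$, because $EL_i^4\le Cn$. For any deterministic $\mathbf w$, Hölder's inequality yields
$$E\sum_i\Big(\sum_jx_i\pi_{ij}x_j|w_j|\Big)^2\le C\sum_i\Big(\sum_j\pi_{ij}|w_j|\Big)^2\le C\kappa^2\|\mathbf w\|^2 .$$
Thus $\|\Delta\mathbf w\|=O_p(\kappa)\|\mathbf w\|$ by (A.10).

Apply this with $\mathbf w=\Sigma_y^{-1}\boldsymbol\mu$ and $\mathbf w=\Sigma_y^{-1}\mathbf 1_p$. Together with (A.11) and $\|\bar{\mathbf y}-\boldsymbol\mu\|=O_p(\sqrt{p/n})$, it gives the bound for $\widehat{\mathcal A},\widehat{\mathcal B},\widehat{\mathcal C}$.

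On a nondegenerate frontier, the quadratic in (2.2) is at least a constant times $p(1+x^2)$. It is therefore estimated with relative error $O_p(\kappa)$, uniformly in $x$. The same then holds for the minimum in (2.2). □

The lower bounds need the leading term of the bias of the principal components.

**Lemma A.2.** *Under the hypotheses of Lemma 2.1, let $K=1$, $B=\mathbf 1_p^\top$ and let the errors be Gaussian. Then*
$$|G|_2^2\,d_i=\frac{\nu_i-\bar\nu}p+O_p\Big(\frac s{p^2}+\delta\Big),\qquad\widehat\sigma_{ij}=\sigma_{ij}-\frac{\nu_i+\nu_j-\bar\nu}p+O_p\Big(\frac s{p^2}+\delta\Big).$$

**Proof of Lemma A.2.** For Gaussian errors, both $\eta$ and $\langle U_{*i},U_{*j}\rangle-\sigma_{ij}$ are $O_p(\delta)$. Hence $d=O_p(\tau_0)$.

Since $W$ is proportional to $B+D$ and $W\mathbf 1_p=1$, we have $W_i=p^{-1}(1+O_p(\tau_0))$. By (2.5),
$$\langle Z_*,U_{*i}\rangle=\frac{\nu_i}p+O_p\Big(\frac s{p^2}+\delta\Big),\qquad\langle Z_*,Z_*\rangle=\frac{\bar\nu}p+O_p\Big(\frac s{p^2}+\delta\Big).$$
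Substitute these into $|G|_2^2d_i=\langle F_*+Z_*,U_{*i}-Z_*\rangle$ and into (A.6). □

**Proof of Lemma 3.1.** Each row of $\Sigma_u$ has at most $10s$ nonzero entries. Attaching leaves multiplies the vector of $z$'s by a matrix with singular values in $[0.6,1.7]$. The $\xi$'s add a positive semidefinite matrix of norm $2\gamma$. The jumps in Design U add one of norm $mL_0^{2-q}\le m/\sqrt n\to0$. Hence the spectrum of $\Sigma_u$ lies between absolute positive constants. Changing the signs of the assets in the $J_g$ makes all entries nonnegative, so $\|(|\sigma_{ij}|)\|=\|\Sigma_u\|$.

The $q$th moments of the errors are bounded. Conditionally on the jumps, $u_{it}u_{jt}$ is a product of jointly Gaussian variables with variances at least 1, so its variance is at least 1.

*Designs G and U.* The factor is Gaussian and $L=o_p(\sqrt n)$, so case (a) of Lemma 2.1 applies. In Design U, $nL_0^{-q}\to0$ and $nNL_0^{-q}\ge c\lambda^{3q}\to\infty$. Hence at least five blocks receive a jump w.h.p. By (A.1), $|\widehat u_{it}-u_{it}|=O_p(n^{1/4})=o_p(L_0)$. At a jump time of $I_g$ we thus have $|\widehat u_{it}|\ge L_0/2$ for all $i\in I_g$. Now (A.7) gives the claim.

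*Design F.* Here $\phi_0\le10\lambda^{-3}n^{1/r}$, so the jump of the factor has $r$th moment $\lambda\phi_0^r/n\to0$. This gives Assumption D, including uniform integrability.

Since $\Lambda_f\to\infty$ and $\min(s,p/s)\le\sqrt p$, we have $n/p^3\to\infty$. Thus case (b) of Lemma 2.1 applies, and $\delta=o(1/p)$.

For $i\in I_g$ we have $\nu_i-\bar\nu=\sqrt k$, so $d_i\asymp\sqrt k/p$ by Lemma A.2. W.h.p. the factor jumps at some time $t$. At that time,
$$|\widehat u_{it}|\ge|d_iG_t|-O_p(\sqrt{\log p})\ge cn^{1/4}\Theta^{1/2},$$
and (A.7) again gives the claim. □

We shall also use that, in Design F,
$$|G|_4^4=O_p(\lambda\phi_0^4/n)=O_p(\lambda\Theta^2p^4/k^2).\tag{A.12}$$

**Proof of Theorem 2.2.** The hypotheses imply $s=o(\sqrt n)$ and $s=o(p^{2/3})$. Choose the parameters as follows:

- for (i), $\lambda=(\min(1,\rho)/\epsilon_n)^{1/10}$ and $\gamma=\lambda\epsilon_n$;
- for (ii), $\lambda=\min(\rho,\log p,1/\kappa)^{1/10}$ and $\gamma=10$.

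If $\gamma\le\kappa/\lambda$, use Design G. Otherwise put $\Theta=\lambda^2\gamma/\kappa>\lambda$. For large $n$ we then have
$$\lambda^6\Theta\le\max(\Lambda_f,\Lambda_u),\qquad \Theta/\sqrt n\le\lambda^2\gamma/\sqrt{\log p}\to0.$$
Use Design F or U according to which of $\Lambda_f,\Lambda_u$ is larger. The three resulting subsequences can be treated separately.

Consider the five blocks of Design G, or the five supplied by Lemma 3.1. For $i\ne j$ in one such $I_g$ we have $|\sigma_{ij}|=o(t_{ij})$. In Design G this holds because $\sigma_{ij}=\gamma/m\le\tau/\lambda$. In the other designs, $\sigma_{ij}\le\gamma/m+n^{-1/2}$, while $t_{ij}\ge c\tau\Theta=c\lambda^2\gamma/s$.

By (A.9), w.h.p. $\widehat\Sigma_u^\tau$ is diagonal on each of these $I_g$. It also vanishes wherever $\Sigma_u$ does, and its norm is bounded.

(i) Let $\mathbf x=m^{-1/2}\sum_g\alpha_g\mathbf 1_{I_g}$, summed over the five blocks, with $\sum_g\alpha_g^2=1$. Obtain $\mathbf x'$ from $\mathbf x$ by changing the sign of half the coordinates in each block. Then
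$$\mathbf x^\top\widehat\Sigma_u^\tau\mathbf x=\mathbf x'^\top\widehat\Sigma_u^\tau\mathbf x',\qquad\mathbf x^\top\Sigma_u\mathbf x-\mathbf x'^\top\Sigma_u\mathbf x'\ge\gamma .$$
So $|\mathbf w^\top\Delta\mathbf w|\ge\gamma/2$ for one $\mathbf w\in\{\mathbf x,\mathbf x'\}$, and $\|\Delta\|\ge\gamma/2$.

Choose the five coefficients so that $B$ and $B+D$ annihilate both $\mathbf x$ and $\mathbf x'$. This imposes only four linear constraints. Then $\Sigma_y\mathbf w=\Sigma_u\mathbf w$ and $\widehat\Sigma_y\mathbf w=\widehat\Sigma_u^\tau\mathbf w$ have bounded norms. If $\widehat\Sigma_y$ is invertible,
$$\mathbf w^\top\Delta\mathbf w=(\widehat\Sigma_y\mathbf w)^\top(\Sigma_y^{-1}-\widehat\Sigma_y^{-1})(\Sigma_y\mathbf w).$$
Hence $\|\widehat\Sigma_y^{-1}-\Sigma_y^{-1}\|\ge c\gamma$. Since $\gamma/\epsilon_n\to\infty$, (i) follows.

(ii) For large $n$ only Designs U and F occur, and $\Theta^{1/2}\ge\lambda^6$. We claim that
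$$|\widehat U_i|_4=O_p(\lambda\Theta^{1/2})\quad(i\in I_g),\qquad|\widehat U_j|_4=O_p(\lambda^{-6}\Theta^{1/2})\quad(j\in J_g).$$
In Design U this is immediate from (A.8). In Design F we have $\nu_j=\bar\nu$ on $J_g$, so Lemma A.2 gives
$$p|d_j|=O_p(s/p+p\delta)=O_p\big(\kappa+\sqrt{\log p/p}\big)=O_p(\lambda^{-10}).$$
The claim then follows from (A.8) and (A.12).

By (A.8) and (A.9), $m|\Delta_{ij}|=O_p(\kappa\lambda^{-5}\Theta)=o_p(1)$ on $I_g\times J_g$ and on $J_g\times J_g$. Let $\mathbf x_g=m^{-1/2}\mathbf 1_{I_g\cup J_g}$. Since $m\ge2$ and $\gamma=10$,
$$\mathbf x_g^\top\widehat\Sigma_u^\tau\mathbf x_g\le(2+\gamma/m)-2\gamma+(2+\gamma)+o_p(1)\le-1+o_p(1).$$
Thus $\widehat\Sigma_u^\tau$ is negative definite on a five-dimensional space w.h.p. It follows that $\widehat\Sigma_y$ is negative definite on a four-dimensional space.

Now change the signs of $\lfloor p/2\rfloor$ assets, so that $|B\mathbf 1_p|\le1$. The estimator is equivariant under sign changes, so the last conclusion persists. Take $\boldsymbol\mu$ orthogonal to $\mathbf 1_p$ and $B^\top$, with $\|\boldsymbol\mu\|^2=p$. On the span of $\mathbf 1_p$ and $\boldsymbol\mu$,
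$$\mathbf w^\top\Sigma_y^{-1}\mathbf w\ge\|\mathbf w\|^4/(\mathbf w^\top\Sigma_y\mathbf w)\ge c\|\mathbf w\|^2,$$
so the frontier is nondegenerate.

W.h.p. there is a vector $\mathbf w\perp\mathbf 1_p$ with $\mathbf w^\top\widehat\Sigma_y\mathbf w<0$. Almost surely $\bar{\mathbf y}$ is not a multiple of $\mathbf 1_p$, so a small perturbation within $\mathbf 1_p^\perp$ also gives $\mathbf w^\top\bar{\mathbf y}\ne0$. Every multiple of $\mathbf w$ is feasible in the plug-in problem. Hence $\widehat R=\infty$. □

**Proof of Corollary 2.1.** Under (2.4) we have $\tau\ge C_0\tau_0$, and $\kappa\to0$ forces $s=o(\sqrt p)$ and $s=o(\sqrt n)$. The two conditions therefore say that $\Lambda_f$ and $\Lambda_u$ are bounded. The second also implies $p=o(n^{q/4-1/2})$, so Theorem 2.1 gives sufficiency.

If either condition fails, then $\rho/\kappa\to\infty$ along a subsequence. Apply Theorem 2.2(i) there with $\epsilon_n=(\kappa\min(1,\rho))^{1/2}$. □

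**Proof of Theorem 2.3.** For (i), use Design G with $\gamma=c_2\min(1,\kappa_*)$, where $c_2$ is a small constant.

For (ii), put
$$\lambda=\big(\min\{1,\kappa_*(1+\Lambda_f)\}/\epsilon_n\big)^{1/10},\qquad\gamma=\lambda\epsilon_n.$$
If $\gamma\le\kappa_*/\lambda$, the conclusion follows from (i). Otherwise use Design F with $\Theta=\lambda^2\gamma/\kappa_*$. For large $n$ we then have $\Theta>\lambda$, $\lambda^6\Theta\le\Lambda_f$ and $\kappa_*\Theta\le\lambda^{-7}$.

Let $i$ be a hub in $Q_2$ and let $j\in Q_3$. Then $\sigma_{ij}=0$, $\nu_i=2+\sqrt m$ and $\nu_j=\bar\nu$. Lemma A.2 gives
$$\widehat\sigma_{ij}\le-\sqrt s/p\ \text{ w.h.p.},\qquad d_i=O_p(\sqrt s/p),\qquad d_j=O_p(s/p^2+\delta).$$
For Gaussian errors, $|V_{*i}|_4\le C$ w.h.p. and the entries of $V_*$ are $O_p(\sqrt{\log p})$. Expanding $\widehat U_i\widehat U_j$ by (A.1), we obtain
$$\widehat\theta_{ij}^{1/2}\le C+O_p(d\sqrt{\log p})+|d_id_j|\,|G|_4^2 .$$

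The middle term is $o_p(1)$, and so is the last term in Design G. In Design F, $|G|_4^2$ is both $O_p(\sqrt n)$ and, by (A.12), $O_p(\lambda\Theta p^2)$. The last term is then $O_p(\lambda\kappa_*\Theta+\sqrt{s\log p}/p)=o_p(1)$. So $\widehat\theta_{ij}^{1/2}\le C_1$ for all these pairs w.h.p., with $C_1$ a constant.

None of these events depends on $\tau$. Put $\tau_1=\sqrt s/(2C_1p)$ and consider two cases.

*Case $\tau\le\tau_1$.* All the entries just considered survive thresholding. They form a submatrix with at least $cp/s$ rows and $cp$ columns, whose true value is zero and whose entries are at most $-\sqrt s/p$. Hence $\|\Delta\|\ge c$.

*Case $\tau>\tau_1$.* Take $i\ne j$ in $I_1$. In Design G, $\nu_i+\nu_j-\bar\nu=0$, so Lemma A.2 gives
$$|\widehat\sigma_{ij}|\le(c_2+o_p(1))\sqrt s/p.$$
In Design F,
$$|\widehat\sigma_{ij}|\le\gamma/m+C\sqrt s/p=o(\tau_1\Theta).$$
By Lemmas 2.1 and 3.1, in both designs $|\widehat\sigma_{ij}|<\tau_1\widehat\theta_{ij}^{1/2}$ w.h.p., provided $c_2$ is small. So $\widehat\Sigma_u^\tau$ is diagonal on $I_1$ for all $\tau>\tau_1$ simultaneously. The vectors $\mathbf x,\mathbf x'$ from the proof of Theorem 2.2, supported on $I_1$, give $\|\Delta\|\ge\gamma/2$.

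The two cases show that $\inf_{\tau\ge0}\|\Delta\|\ge\min(c,\gamma/2)$ w.h.p., which proves both parts. □
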